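# A SQUARE ROOT LAW FOR ε-SUBGRADIENT DESCENT ON CONVEX COST FUNCTIONALS, WITH MATCHING LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Steepest descent can stall at a nonoptimal kink of a convex cost function. Bertsekas and Mitter [1,2] removed this difficulty by descending along the negative of the shortest ε-subgradient. For a closed proper convex function on $R^n$ that is bounded below, Proposition 4 of [1] shows that step $k$ lowers the cost by more than the current tolerance $\varepsilon_k$. It also shows that the costs tend to the infimum, and that the iterates converge if the minimizer is unique. If $\Delta$ is the initial excess of the cost over its infimum, the underlying estimate is

$$\sum_k \varepsilon_k\le\Delta . \tag{1}$$

Thus a fixed tolerance ε yields an ε-optimal point within $\Delta/\varepsilon$ steps. A tolerance of at least a fraction $a$ of the current excess reduces that excess by the factor $1-a$ per step. The later analyses that we know for general convex functions [3,4] rest on the same estimate.

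Our first aim is to show that a particular step size, which is admissible in the algorithm of [1], accelerates it. If there is a minimizer within distance $R$ of the starting point and a subgradient of norm $G$ at that point, then

$$\sum_k\sqrt{\varepsilon_k}\le\sqrt\Delta\,\bigl(2+\sqrt{\ln\kappa}\,\bigr),\qquad \kappa=GR/\Delta. \tag{2}$$

The count $\Delta/\varepsilon$ can therefore be replaced by $\sqrt{\Delta/\varepsilon}\,(2+\sqrt{\ln\kappa})$. Whenever a minimizer exists, the convergence ratio $1-a$ improves to $1-\sqrt a$ and the whole sequence of iterates converges. No smoothness, growth or compactness assumption is used. An example shows that these accelerated bounds fail for minimization along the line.

Our second aim is to show that, in high dimension, the step count is the best possible. After $K$ computations of a shortest ε-subgradient, the method has found one of norm at most $G(1-K\varepsilon/\Delta)_+^K$. If $n\ge K+5$, no randomized method using such computations and line searches can guarantee a smaller value. If methods are given entire ε-subdifferentials and $n$ is large enough, they can gain at most a constant factor in the number of calls. These lower bounds use extended real valued functions, as permitted in [1].

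All the results count steps or ε-subgradient computations, and not the work inside them. The gain is large when the usable tolerance is small compared with the excess cost. It is a constant factor when the two are comparable.

Several ingredients have precedents. The relation between ε-descent and the proximal point algorithm is known [3,5]. The quotient defining our step size is also minimized in Lemaréchal's line search for generating ε-subgradients [3, Ch. XIII]. Our proof that the iterates converge is the usual proximal point argument. Known rates for related methods are expressed through the proximal parameters [6], require a growth condition [7], or count ordinary subgradients under regularity assumptions [8].

The closest result is that of Dvurechensky and Nesterov [9, Th. 5 and Remark 2]. For path-following on self-concordant functions they obtain a bound of the form $(1-cK/\Delta)^K$, by balancing the decrease of the cost against the decrease of the path parameter. A one-dimensional form of this balance appears in [10]. We use the same idea. What is new, to our knowledge, is that it holds for ε-descent on every closed proper convex function that is bounded below, and that there it gives exactly the minimax value.

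## 2. The Tangent Step for a Convex Cost Function

Throughout, $f:R^n\to(-\infty,\infty]$ is closed, proper and convex, with $f_*=\inf f>-\infty$. The set of minimizers $M$ may be empty. Norms are Euclidean, and $t_+=\max\{t,0\}$.

Let $f^*$ be the conjugate of $f$. For $f(x)<\infty$ put

$$E_x(g)=f(x)+f^*(g)-\langle g,x\rangle,\qquad \partial_\varepsilon f(x)=\{g\mid E_x(g)\le\varepsilon\}.$$

Equivalently, $g\in\partial_\varepsilon f(x)$ means that $f(y)\ge f(x)-\varepsilon+\langle g,y-x\rangle$ for all $y$. For $\varepsilon>0$ this set is nonempty, closed and convex [11, §23], and we write $m_\varepsilon(x)$ for its shortest element. If $f(x)=\infty$ the set is taken to be empty.

We have $m_\varepsilon(x)=0$ exactly when $f(x)-f_*\le\varepsilon$, and then $x$ is called ε-optimal. We will also use

$$E_x(g)=f(x)-f(z)-\langle g,x-z\rangle\qquad\text{for } g\in\partial f(z). \tag{3}$$

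**Proposition 1:** Let $0<\varepsilon<f(x)-f_*<\infty$ and $g=m_\varepsilon(x)$. The quotient

$$\frac{f(x-\lambda g)-f(x)+\varepsilon}{\lambda} \tag{4}$$

attains its minimum over $\lambda>0$. Its minimizers are the numbers $\lambda>0$ for which $z=x-\lambda g$ satisfies

$$g\in\partial f(z),\qquad f(x)-f(z)=\varepsilon+\lambda\|g\|^2. \tag{5}$$

Conversely, any vector $g$ that satisfies (5) for some $\lambda>0$ equals $m_\varepsilon(x)$.

**Proof:** The vector $g$ minimizes $\frac12\|u\|^2$ over $\operatorname{dom}f^*$ subject to $E_x(u)\le\varepsilon$. Slater's condition holds, since $\inf E_x=f(x)-f^{**}(x)=0$. By the Kuhn-Tucker theorem [11, §28] there is $\mu\ge0$ such that $g$ minimizes $\frac12\|u\|^2+\mu E_x(u)$ over $\operatorname{dom}f^*$, and $\mu(E_x(g)-\varepsilon)=0$.

Since $0\in\operatorname{dom}f^*$ and $g\ne0$, we must have $\mu>0$. Hence $E_x(g)=\varepsilon$ and $x-g/\mu\in\partial f^*(g)$. By (3), this gives (5) with $\lambda=1/\mu$.

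The affine function $y\mapsto f(x)-\varepsilon+\langle g,y-x\rangle$ lies below $f$, so (4) is at least $-\|g\|^2$. Equality holds exactly when this function touches $f$ at $x-\lambda g$, which is condition (5).

For the converse, (5) and (3) give $g\in\partial_\varepsilon f(x)$. Any $u\in\partial_\varepsilon f(x)$ satisfies $f(z)\ge f(x)-\varepsilon-\lambda\langle u,g\rangle$. Therefore $\langle u,g\rangle\ge\|g\|^2$ and $\|u\|\ge\|g\|$. Q.E.D.

We call the passage from $x$ to any such $z$ a *tangent step with tolerance* ε. It requires one search along a line. Consider consecutive tangent steps, with the notation

$$g_k=m_{\varepsilon_k}(x_{k-1}),\qquad x_k=x_{k-1}-\lambda_kg_k,\qquad D_k=f(x_{k-1})-f(x_k).$$

By (5), $D_k>\varepsilon_k$, and $g_k$ is an exact subgradient at $x_k$. In the rest of this section we assume that there is a vector $g_0\in\partial f(x_0)$. If there is none, the results apply from $x_1$ onward.

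**Proposition 2:** For each step,

$$\|g_k\|\le\Bigl(1-\frac{\varepsilon_k}{D_k}\Bigr)\|g_{k-1}\|. \tag{6}$$

Moreover, $\|x_k-p\|\le\|x_{k-1}-p\|$ for every $p$ with $f(p)\le f(x_k)$.

**Proof:** Let $r=\|x_k-x_{k-1}\|>0$. By (5), $r\|g_k\|=D_k-\varepsilon_k$. Since $g_{k-1}\in\partial f(x_{k-1})$, we also have $r\|g_{k-1}\|\ge D_k$. Division gives (6). The second statement follows from

$$\|x_{k-1}-p\|^2=\|x_k-p\|^2+2\lambda_k\langle g_k,x_k-p\rangle+r^2$$

and $\langle g_k,x_k-p\rangle\ge f(x_k)-f(p)\ge0$. Q.E.D.

Thus a step that lowers the cost by little more than $\varepsilon_k$ must shorten the subgradient by a large factor. To accumulate this effect, define

$$\Psi(\varepsilon_1,\dots,\varepsilon_K;\Delta)=\max\Bigl\{\prod_{k=1}^K\Bigl(1-\frac{\varepsilon_k}{d_k}\Bigr)\ \Big|\ d_k\ge\varepsilon_k,\ \sum_k d_k\le\Delta\Bigr\},$$

with $\Psi=0$ if $\sum\varepsilon_k>\Delta$. The function $\ln(1-\varepsilon/d)$ is increasing and concave in $d$, so

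$$\Psi(\varepsilon,\dots,\varepsilon;\Delta)=(1-K\varepsilon/\Delta)_+^K. \tag{7}$$

**Proposition 3:** Consider $K\ge1$ tangent steps with arbitrary tolerances, and a point $p$ with $f(p)\le f(x_K)$. Suppose that

$$f(x_0)-f(p)\le\Delta,\qquad \|g_0\|\le G,\qquad \|x_0-p\|\le R,$$

and put $\kappa=GR/\Delta$. Then:

a) $\|g_K\|\le G\,\Psi(\varepsilon_1,\dots,\varepsilon_K;\Delta)\le G\exp\bigl[-(\sum_{k=1}^K\sqrt{\varepsilon_k})^2/\Delta\bigr]$.

b) $f(x_k)-f(p)\le R\|g_k\|$ for $0\le k\le K$.

c) $\sum_{k=1}^K\sqrt{\varepsilon_k}\le\sqrt\Delta\,\bigl(2+\sqrt{(\ln\kappa)_+}\,\bigr)$.

**Proof:** The first inequality in a) follows from (6) and $\sum D_k\le\Delta$. The second follows from $1-t\le e^{-t}$ and $(\sum\sqrt{\varepsilon_k})^2\le(\sum d_k)(\sum\varepsilon_k/d_k)$. Part b) follows from $g_k\in\partial f(x_k)$, since $\|x_k-p\|\le R$ by Proposition 2.

For c), put

$$e_k=f(x_k)-f(p),\qquad U_k=\max\{R\|g_k\|,\Delta\},\qquad V_k=\min\{R\|g_k\|,\Delta\}.$$

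These sequences are nonincreasing, and $e_k\le V_k$ by b). Let $\alpha_k=\ln(U_{k-1}/U_k)$ and $\beta_k=1-V_k/V_{k-1}$. Then

$$\|g_k\|/\|g_{k-1}\|=e^{-\alpha_k}(1-\beta_k)\ge1-\alpha_k-\beta_k.$$

By (6), $\varepsilon_k\le D_k(\alpha_k+\beta_k)$, and hence $\sqrt{\varepsilon_k}\le\sqrt{D_k\alpha_k}+\sqrt{D_k\beta_k}$.

Since $\sum\alpha_k\le(\ln\kappa)_+$, the Schwarz inequality gives $\sum\sqrt{D_k\alpha_k}\le\sqrt{\Delta(\ln\kappa)_+}$. Since $0<e_{k-1}\le V_{k-1}$, it also gives

$$\Bigl(\sum_k\sqrt{D_k\beta_k}\Bigr)^2\le\sum_k\frac{e_{k-1}-e_k}{\sqrt{e_{k-1}}}\ \sum_k\frac{V_{k-1}-V_k}{\sqrt{V_{k-1}}}.$$

Each sum on the right is at most $2\sqrt\Delta$, because $(s-t)/\sqrt s\le2(\sqrt s-\sqrt t)$ for $0\le t\le s$ and $s>0$. Adding the two estimates proves c). Q.E.D.

## 3. An Accelerated Descent Algorithm for Convex Cost Functionals

We keep the tolerance rule and the minimum norm direction of [1], and use the tangent step.

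1) Choose $x_0$ with $f(x_0)<\infty$, a tolerance $\varepsilon_0>0$, and $a\in(0,1)$.

2) For $k=1,2,\dots$, stop if $x_{k-1}$ is optimal. Otherwise let $\varepsilon_k=a^j\varepsilon_{k-1}$, where $j\ge0$ is the least integer for which $g_k=m_{\varepsilon_k}(x_{k-1})$ is nonzero.

3) Make a tangent step from $x_{k-1}$ to $x_k$ with tolerance $\varepsilon_k$.

Write $\Delta_k=f(x_k)-f_*$. Our main result contains the conclusions of Proposition 4 of [1] for this step size, and adds the accelerated estimates.

**Proposition 4:** Let $f$ be closed, proper, convex and bounded below. The following hold for all iterations carried out. The limits refer to the case in which the algorithm does not stop at a minimizer.

a) $D_k>\varepsilon_k$ and $f(x_k)\to f_*$. If $\varepsilon_k<\varepsilon_0$, then $\varepsilon_k<\Delta_{k-1}\le\varepsilon_k/a$ and $\Delta_k<(a^{-1}-1)\varepsilon_k$.

b) The norms of the subgradients $g_k\in\partial f(x_k)$ decrease strictly to zero. If $k\ge2$ and $\varepsilon_k<\varepsilon_0$, then

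$$\Delta_k\|g_k\|\le(1-\sqrt a)^2\,\Delta_{k-1}\|g_{k-1}\|.$$

Suppose in addition that $M$ is nonempty, bounded or not, and let $R=\operatorname{dist}(x_0,M)$. Then:

c) If $s\ge1$ and $\varepsilon_{s+1}<\varepsilon_0$, then

$$\Delta_{s+k}\le\sqrt{R\,\Delta_s\|g_s\|}\ (1-\sqrt a)^k.$$

d) If $x_0\notin M$ has a subgradient of norm $G$, then (2) holds with $\Delta=\Delta_0$. In particular, an $\varepsilon_0$-optimal point is reached in at most

$$\min\Bigl\{\frac{\Delta_0}{\varepsilon_0},\ \sqrt{\frac{\Delta_0}{\varepsilon_0}}\,\bigl(2+\sqrt{\ln\kappa}\,\bigr)\Bigr\} \tag{8}$$

steps.

e) The whole sequence $\{x_k\}$ converges to a point of $M$.

**Proof:** We have $D_k>\varepsilon_k$ by (5), and $\varepsilon_k<\Delta_{k-1}$ by step 2. Suppose $\varepsilon_k<\varepsilon_0$, and let $i\le k$ be the last iteration at which the tolerance was reduced. Then $x_{i-1}$ is $(\varepsilon_k/a)$-optimal, so $\Delta_{k-1}\le\varepsilon_k/a$. Subtracting $D_k$ gives the bound on $\Delta_k$. Since $\sum\varepsilon_k\le\Delta_0$, the tolerances tend to zero, and so does $\Delta_k$. This proves a), by the argument of [1].

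By (6) the norms $\|g_k\|$ decrease strictly. Once $\varepsilon_k<\varepsilon_0$ we have $\varepsilon_k/D_k\ge\varepsilon_k/\Delta_{k-1}\ge a$, so they tend to zero. By (6) and the inequality between the arithmetic and geometric means,

$$\frac{\Delta_k\|g_k\|}{\Delta_{k-1}\|g_{k-1}\|}\le\Bigl(1-\frac{D_k}{\Delta_{k-1}}\Bigr)\Bigl(1-\frac{\varepsilon_k}{D_k}\Bigr)\le\Bigl(1-\sqrt{\frac{\varepsilon_k}{\Delta_{k-1}}}\Bigr)^2\le(1-\sqrt a)^2.$$

This proves b).

The distance statement of Proposition 2 does not use $g_0$. Hence $\|x_k-p\|$ is nonincreasing for each $p\in M$, and $\Delta_k\le R\|g_k\|$ for $k\ge1$. Therefore $\Delta_k^2\le R\Delta_k\|g_k\|$, and c) follows from b).

For d), apply Proposition 3c) with $p$ the point of $M$ nearest to $x_0$, noting that $\kappa\ge1$. Every step taken before an $\varepsilon_0$-optimal point is reached has tolerance $\varepsilon_0$. Thus (1) and (2) give (8).

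Finally, $\{x_k\}$ is bounded, and any cluster point $\bar x$ belongs to $M$ by a) and lower semicontinuity. The distances $\|x_k-\bar x\|$ are nonincreasing, so they tend to zero. Q.E.D.

The proofs of the rates in b) and c) need only $\varepsilon_k\ge a\Delta_{k-1}$. Under this condition the ratio $1-\sqrt a$ cannot be lowered. Take $0<q<1-\sqrt a$, so that $\rho=1-a/(1-q)$ lies in $(q,1)$. Put $t_0=0$ and $t_{k+1}=t_k+(1-q)(q/\rho)^k$. Let $f$ interpolate the values $f(t_k)=q^k$ linearly, vanish from $\lim t_k$ onward, and equal $\infty$ for $t<0$. Then (5) holds for the step from $t_k$ to $t_{k+1}$, with $g=-\rho^{k+1}$ and $\varepsilon=aq^k$. The excess cost thus decreases with ratio exactly $q$.

Proposition 3 also determines how fast tolerances fixed in advance may decrease without jamming. Estimate (1) guarantees convergence when $\sum\varepsilon_k=\infty$. For tangent steps, even $\varepsilon_k=1/k^2$ suffices.

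**Proposition 5:** Let positive tolerances $\varepsilon_k\to0$ be prescribed. Set $x_k=x_{k-1}$ if $x_{k-1}$ is $\varepsilon_k$-optimal, and make a tangent step otherwise. Then $f(x_k)\to f_*$ for every closed proper convex $f$ bounded below and every $x_0\in\operatorname{dom}f$ if and only if $\sum\sqrt{\varepsilon_k}=\infty$.

**Proof:** Suppose the series diverges. If $x_{k-1}$ is $\varepsilon_k$-optimal infinitely often, the nonincreasing costs tend to $f_*$. Otherwise, after discarding finitely many iterations, all steps are tangent steps and the first point has a subgradient. If $\lim f(x_k)>f_*$, choose $p$ with $f(p)<\lim f(x_k)$. Proposition 3c) then bounds the series, a contradiction.

If the series converges, take $f(x)=x^2$ and $x_0=1+\sum\sqrt{\varepsilon_k}$. By Proposition 1, $x_k=x_{k-1}-\sqrt{\varepsilon_k}$, so $x_k\to1$. Q.E.D.

The choice of step size is essential. As an example let $J$ be a positive integer, and take

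$$f(s,t)=s^2+\sqrt8\,|t|,\qquad x_0=(2,\,2\sqrt8\,J),\qquad\varepsilon=1.$$

Here $\Delta_0=16J+4$ and $\kappa<2$. At a point $(\pm2,t)$ with $t\ge2\sqrt8$, condition (5) holds for $g=(\pm2,\sqrt8)$ and $\lambda=\frac12$. Hence $g$ is the shortest ε-subgradient.

Along $-g$ the cost is at least $(2-2\lambda)^2+\sqrt8\,t-8\lambda$, with equality for $\lambda\le2$. Minimization along the line therefore gives $\lambda=2$ and the point $(\mp2,\,t-2\sqrt8)$. With this step size, more than $J$ steps are needed to reach an ε-optimal point, which violates (8) for large $J$. The choice $\varepsilon_0=\Delta_0$, $a=1/\Delta_0$ produces the same steps and violates c) as well.

The tangent method needs two steps on this example. The first ends at $(1,t_1)$ with $t_1>0$. The second ends at some $(s,t)$ with $0<s<1$ and $t\ge0$. If $t>0$, then (3) gives $\varepsilon=(1-s)^2<1$, which is false. Hence $t=0$ and the cost is below 1.

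## 4. Lower Bounds for Methods Using ε-Subgradients

We now ask whether other directions, extrapolation, memory or randomization could do better. For a given $x_0$, let $\mathcal F(\Delta,G,R)$ be the class of closed proper convex functions with

$$f(x_0)-f_*\le\Delta,\qquad \operatorname{dist}(0,\partial f(x_0))\le G,\qquad\operatorname{dist}(x_0,M)\le R.$$

A method may know these parameters. It chooses each query as a measurable function of a random seed and the earlier answers. Both constructions below reveal one hidden direction per call. This device goes back to Nemirovski and Yudin [12]; see [13] for its use with oracles that describe a whole neighborhood.

We first consider *minimum norm methods* with tolerances $\varepsilon_1,\dots,\varepsilon_K$. At call $k$ such a method chooses any point $y_k$ and any $\eta\in(0,\varepsilon_k]$. It receives $f(y_k)$ and, if this value is finite, $m_\eta(y_k)$. Before each call it may make any finite number of line searches free of charge. Each search returns the entire restriction of $f$ to a chosen line.

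**Proposition 6:** Let $\sum_{k=1}^K\varepsilon_k<\Delta$, $G>0$, $0<\theta<\Psi(\varepsilon_1,\dots,\varepsilon_K;\Delta)$ and $n\ge K+5$. For every minimum norm method there is a polyhedral $f\in\mathcal F(\Delta,G,\Delta/(G\theta))$ such that, with probability one, all vectors in the sets $\partial_{\varepsilon_k}f(y_k)$, $1\le k\le K$, have norm at least $G\theta$.

**Proof:** By continuity we can choose $d_k>\varepsilon_k'>\varepsilon_k$ for $k\le K$, and $d_{K+1}>0$, such that

$$\sum_{k=1}^{K+1}d_k=\Delta,\qquad\prod_{k=1}^K(1-\varepsilon_k'/d_k)>\theta.$$

Put $\gamma_0=G$ and $\gamma_k=(1-\varepsilon'_k/d_k)\gamma_{k-1}$, so that $\gamma_K>G\theta$. Put $t_0=\varphi_0=0$ and

$$t_k=t_{k-1}+d_k/\gamma_{k-1},\qquad\varphi_k=\varphi_{k-1}-d_k\qquad(1\le k\le K+1).$$

Let $h=\min_k(t_k-t_{k-1})$. The polygon through the points $(t_k,\varphi_k)$ is convex, with slope $-\gamma_j$ on $[t_j,t_{j+1}]$. Let $\ell_j$ be the affine function extending that side. For $i<k\le j\le K$,

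$$\varphi_i-\ell_j(t_i)=\sum_{l=i+1}^j(\gamma_{l-1}-\gamma_j)(t_l-t_{l-1})\ge(\gamma_{k-1}-\gamma_k)(t_k-t_{k-1})=\varepsilon_k'. \tag{9}$$

Fix a unit vector $v_0\in R^{n-1}$ and extend it, uniformly at random, to an orthonormal system $v_0,\dots,v_{K+1}$. Let $z_i=(t_i,\tau v_i)$, where $\tau>0$ is small and depends only on the numbers above. After a translation we may assume $x_0=z_0$.

Let $f$ be affine on the simplex with vertices $z_i$, with $f(z_i)=\varphi_i$, and infinite elsewhere. Then $(-G,0)\in\partial f(z_0)$, and the minimum $-\Delta$ is attained at $z_{K+1}$. Since $t_{K+1}\le\Delta/\gamma_K<\Delta/(G\theta)$, the function belongs to the stated class for small τ.

Let $F_k$ be the face spanned by $z_0,\dots,z_k$. Let $f_k$ equal $f$ on $F_k$ and $\infty$ elsewhere. We establish two facts about a point $y\in F_{k-1}$, where $1\le k\le K$.

*Every $u\in\partial_{\varepsilon_k}f(y)$ has norm at least $G\theta$.* Let $t$ be the first coordinate of $y$. Averaging (9) with $j=K$ gives $f(y)\ge\ell_K(t)+\varepsilon_k'$. Hence

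$$\|u\|\,(t_{K+1}-t+2\tau)\ge f(y)-\varepsilon_k-f(z_{K+1})\ge\gamma_K(t_{K+1}-t).$$

It follows that $\|u\|\ge\gamma_Kh/(h+2\tau)\ge G\theta$ for small τ.

*For $0<\eta\le\varepsilon_k$, the vector $m_\eta(y)$ is the same for $f$ and $f_k$.* By the first fact, Proposition 1 applies. Let $z=y-\lambda g$ be a tangent step for $f$ with tolerance η. By the converse part of Proposition 1, it suffices to show that $z\in F_k$.

Let $\xi_i$ and $\zeta_i$ be the barycentric coordinates of $y$ and $z$. Let $-\gamma$ be the first coordinate of $g$, and put $\omega_i=\tau^2(\zeta_i-\xi_i)/\lambda$. Then

$$\sum_i\omega_i=0,\qquad\sum_i\omega_it_i=\tau^2\gamma.$$

The affine function $A(x)=f(y)-\eta+\langle g,x-y\rangle$ lies below $f$ and touches it at $z$. By orthonormality there is an affine function $L$ of one variable, with slope $-\gamma$, such that

$$A(z_i)=L(t_i)-\omega_i\le\varphi_i,\qquad\text{with equality if }\zeta_i>0. \tag{10}$$

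By (10), $\omega_i>0$ exactly when $\varphi_i<L(t_i)$. By convexity of the polygon, these indices form an interval $I$.

Suppose that $\zeta_j>0$ for some $j\ge k+1$. Then $j\in I$. To the right of $I$ we have $\xi_i=0$ and $\omega_i\le0$, and hence $\omega_i=0$. Thus all negative $\omega_i$ lie to the left of $I$. There is at least one of them, so $\omega_0\le0$. Moreover,

$$\tau^2\gamma=\sum_i\omega_it_i\ge h\sum_{i\in I}\omega_i\ge h\max_i|\omega_i|.$$

Applying (10) at $0$ and at $j$ gives $\gamma t_j-\omega_0+\omega_j\le\Delta$, so $\gamma\le\Delta/h$. Therefore $|\omega_i|\le\delta$ for all $i$, where $\delta=\tau^2\Delta/h^2$.

By (10), the affine function $L-\ell_{j-1}$ is at most δ at $t_{j-1}$ and is positive at $t_j$. It is therefore at most $\delta(1+t_{K+1}/h)$ on $[0,t_{j-1}]$. For $i<k$, (9) now yields

$$\varphi_i-A(z_i)\ge\varepsilon_k'-\delta(2+t_{K+1}/h)>\varepsilon_k$$

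if τ is small. Averaging with the weights $\xi_i$ gives $\eta=f(y)-A(y)>\varepsilon_k$, a contradiction. The second fact is proved.

Now simulate the method as follows. Answer the line searches between calls $k-1$ and $k$, and the request for $f(y_k)$, from $f_{k-1}$. If $y_k\in F_{k-1}$, compute the returned vector from $f_k$. In this simulation those lines and the point $y_k$ depend only on the seed and on $v_0,\dots,v_{k-1}$.

Condition on these data. The projection of any one of the lines on $R^{n-1}$ lies in a subspace $W$ spanned by $v_0,\dots,v_{k-1}$ and two more vectors. The span of $v_k,\dots,v_{K+1}$ is a uniformly random subspace, of codimension at least two, in the orthogonal complement of $v_0,\dots,v_{k-1}$. It therefore meets $W$ only at the origin, almost surely. In that event the line meets the simplex only within $F_{k-1}$. The same argument applies to $y_k$.

There are at most countably many such events. By the second fact, the simulated answers are thus almost surely the true answers for $f$. The first fact then gives the conclusion. By Fubini's theorem it holds almost surely for some fixed choice of the $v_i$. Q.E.D.

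By Proposition 3a), tangent steps return within $K$ calls a vector, possibly zero, of norm at most $G\Psi$. Proposition 6 shows that no smaller guarantee is possible for given Δ and $G$, with $R$ unrestricted. Hence for $n\ge K+5$ the minimax value of the shortest returned norm is exactly

$$G\,\Psi(\varepsilon_1,\dots,\varepsilon_K;\Delta).$$

The tangent method attains it without knowing Δ, $G$ or $K$.

We also obtain the leading constant in (8). Take a fixed tolerance ε and the class $\mathcal F(\Delta,G,R)$ with $\kappa=GR/\Delta>1$, and put $N=\Delta/\varepsilon$. Suppose $1\le K\le\sqrt{N\ln\kappa}-\frac12\ln\kappa$. Then $K^2<(N-K)\ln\kappa$, and so

$$-K\ln(1-K/N)\le K^2/(N-K)<\ln\kappa.$$

By (7), Proposition 6 applies with $\theta=1/\kappa$, and none of the first $K$ queries is ε-optimal. In high dimension, the minimax index of the first ε-optimal query therefore lies between

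$$\sqrt{N\ln\kappa}-\tfrac12\ln\kappa\qquad\text{and}\qquad\sqrt{N\ln\kappa}+2\sqrt N+1.$$

The ratio of these bounds tends to one when $\kappa\to\infty$ and $\ln\kappa=o(N)$.

The algorithm of [1] also allows directions chosen from the whole set $\partial_\varepsilon f(x)$. To cover every such rule we consider *full information methods*. A call of such a method names a line. It receives $f(y)$ and all the sets $\partial_\eta f(y)$, $0\le\eta\le\varepsilon$, for every point $y$ of that line.

**Proposition 7:** Let $N=\Delta/\varepsilon$, $\kappa=GR/\Delta\ge1$, and

$$T=\Bigl\lfloor\min\Bigl\{\frac N{100},\ \frac{\sqrt{N(1+\ln\kappa)}}{10}\Bigr\}\Bigr\rfloor .$$

If $n$ is large enough in terms of $N$ and κ, then for every full information method there is $f\in\mathcal F(\Delta,G,R)$ such that, with probability at least $\frac12$, none of the first $T$ lines contains an ε-optimal point.

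**Proof:** We may assume $T\ge1$, $\varepsilon=1$ and $x_0=0$. Put

$$\rho=\min\{1,(1+\ln\kappa)/T\},\qquad q=\frac1{1+\rho},\qquad P=\frac2{1-q}.$$

Then $T/\rho\le N/100$, $q^{-T}\le e\kappa$ and $2<P\le4/\rho$.

Write $x=(s,w)$ with $s$ real and $w\in R^{n-1}$. Let $v_1,\dots,v_T$ be a uniformly random orthonormal system in $R^{n-1}$. For a small $\sigma>0$ define the linear forms

$$c_0=\sigma s,\qquad c_j=\langle v_j,w\rangle\ \ (1\le j\le T),\qquad c_{T+1}=0,\qquad b_j=qc_{j-1}-c_j.$$

For $1\le k\le T+1$ let

$$f_k(x)=-Pq\,c_0+\tfrac12\|w\|^2-\tfrac12\sum_{j=1}^k(|c_j|-2)_+^2$$

if $\|x\|\le B$ and $b_1,\dots,b_k\le4$, and let $f_k(x)=\infty$ otherwise. The radius $B$ is fixed below. The function $H(t)=\frac12t^2-\frac12(|t|-2)_+^2$ is convex and differentiable, so each $f_k$ is closed and convex. We take $f=f_{T+1}$.

Let $w_\perp$ be the component of $w$ orthogonal to all the $v_j$. On its domain,

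$$f=-P\sum_{j=1}^{T+1}b_j+\sum_{j=1}^T\,[H(c_j)-2c_j]+\tfrac12\|w_\perp\|^2. \tag{11}$$

We have $H(t)-2t\ge-2$, with equality for $t\ge2$. Let $\bar x=(\bar s,\bar w)$ be the point with $w_\perp=0$ and all $b_j=4$. It has $c_j\ge4$ for $j\le T$, so it minimizes $f$ provided $B\ge\|\bar x\|$. In that case

$$f(0)-f_*=4P(T+1)+2T\le34T/\rho\le N/e.$$

The gradient at the origin has norm $Pq\sigma$. Since $\sigma\bar s=4\sum_{i=1}^{T+1}q^{-i}$,

$$Pq\sigma\|\bar x\|\le4P\sum_{i=0}^Tq^{-i}+Pq\sigma\|\bar w\|\le4P(T+1)q^{-T}\le N\kappa=GR$$

for small σ. Fix such a σ, and then $B>\|\bar x\|$, both independently of $n$. A rescaling of the variable now places $f$ in $\mathcal F(\Delta,G,R)$. By (11), no point with $|c_T|\le\frac12$ is ε-optimal, since $b_{T+1}\le\frac12$ there.

Let $k\le T$, and let $y$ satisfy $|c_j(y)|\le\frac12$ for $k\le j\le T$. We claim that $f$ and $f_k$ give the same answers at $y$. The two functions agree on the open set

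$$O=\{x\mid |c_j(x)|<2\text{ for }k\le j\le T\},$$

which contains $y$. We may thus assume $f(y)<\infty$.

Let $F$ be either function, and let $g\in\partial_\eta F(y)$ with $\eta\le1$. The domain of $F$ is compact, so $g\in\partial F(z)$ for some $z$. For $k\le j\le T$ the function $F-H(c_j)$ is convex. Hence (3) gives

$$\eta\ge H(c_j(y))-H(c_j(z))-H'(c_j(z))\,[c_j(y)-c_j(z)].$$

If $|c_j(z)|\ge2$, the right side is at least $\frac12(\frac32)^2>1$. Therefore $z\in O$. The subgradients of a convex function are determined locally, so $g$ is also a subgradient of the other function at $z$. By (3) it is an η-subgradient of that function at $y$. This proves the claim.

Simulate the method by answering call $k$ from $f_k$. The $k$th line then depends only on the seed and on $v_1,\dots,v_{k-1}$. Given these data, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-T$.

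By Chebyshev's inequality, an endpoint of the chord cut from this line by the ball $\|x\|\le B$ has $|c_j|>\frac12$ with probability at most $4B^2/(n-T)$. There are at most $2T^2$ such events. For $n\ge T+16T^2B^2$, with probability at least $\frac12$ none of them occurs.

In that case the claim applies along every chord, and the simulated answers are the true ones. Every chord also has $|c_T|\le\frac12$, so it contains no ε-optimal point. Averaging over the $v_j$ gives a fixed function with the required property. Q.E.D.

Since $2+\sqrt{\ln\kappa}\le\sqrt{5(1+\ln\kappa)}$, the bound (8) is optimal in high dimension up to an absolute constant, jointly in $\Delta/\varepsilon$ and κ, even among full information methods.
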